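\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{RQ}[prop]{Question}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\title{The cost of reading lightweight invariant features:\\ Sharp thresholds for symmetric matrices and point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum-Smith, Huang, Cuturi and Villar showed that a generic symmetric matrix is determined, up to relabeling, by its sorted diagonal, its sorted off-diagonal entries, and one quadratic invariant. They proved the same for Gram matrices of point clouds. We ask how complicated the function that reads these features has to be, and how accurately it has to see them. We answer for Gaussian data, where the two settings turn out to be very different. For $n\times n$ matrices the threshold is the degree $\binom n2!$ of the underlying field extension. Readouts with that many monotone pieces in the quadratic invariant represent every invariant function, while readouts with $o(\binom n2!)$ pieces predict the triangle sum asymptotically no better than a constant. In particular, ReLU readouts of polynomial width need depth $\Omega(n^2)$. For $n$ points in a fixed dimension $d\ge 2$, the critical accuracy is $n^{-3/2+o(1)}$. Off a set of vanishing probability, the features still determine almost all of the points under any error of size $n^{-3/2-\delta}$, although this is far larger than the gaps between typical sorted entries. Under errors of size $n^{-3/2+\delta}$ they confuse clouds that have almost no points in common.
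\end{abstract}

\section{Introduction}

A common way to build an invariant machine learning model is to compute invariant features and pass them to an unconstrained network, the \emph{readout}. If the features separate orbits, the model is universal. This argument gives no bound on the readout, so work saved in computing the features may reappear in reading them.

We measure this effect for the lightweight features of \cite{BHCV}. Let $\mathcal S(n)$ be the space of real symmetric $n\times n$ matrices, on which $\mfS_n$ acts by permuting rows and columns simultaneously, and put $N=\binom n2$. For $X\in\mathcal S(n)$, let $f^d(X)\in\RR^n$ be the sorted diagonal, let $f^o(X)\in\RR^N$ be the sorted list of entries above the diagonal, and let
\[
f^\star(X)=\sum_{i\ne j}X_{ii}X_{ij},\qquad f=(f^d,f^o,f^\star).
\]
The two lists separate the orbits of the larger group $\mfS_n\times\mfS_N$, in which our group has index $N!$. The function $f^\star$ is a primitive element for the corresponding extension of invariant fields. It is proved in \cite{BHCV} that $f$ separates $\mfS_n$-orbits off a ``bad set'' of measure zero. It is also proved there that $\tilde f(V):=f(V^\top V)$ does the same for point clouds $V=(v_1\ \cdots\ v_n)\in\RR^{d\times n}$ under $\mathrm O(d)\times\mfS_n$.

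These two theorems have the same form and similar proofs. But for a general matrix, the single number $f^\star$ has to select one of $N!$ arrangements of the off-diagonal entries. For a Gram matrix, the rank constraint can help. We determine what the first task costs and how much the constraint helps. Throughout, $X$ (on and above the diagonal) and $V$ have independent standard Gaussian entries, $d\geq 2$ is fixed, and $n\to\infty$.

Our contributions are the following.
\begin{itemize}
\item For matrices, we prove that a readout with $o(N!)$ monotone pieces in the variable $f^\star$ learns nothing about any bounded function of the edge weights beyond what $f^o$ alone reveals (Theorem~\ref{thm:hash}). Since $N!$ pieces suffice for every invariant function, the index is the exact order of the cost (Proposition~\ref{prop:pieces}).
\item We deduce that ReLU readouts of polynomial width need depth $\Omega(n^2)$, whatever their weights (Remark~\ref{rem:relu}), and that the number of bits of accuracy required is $\log_2N!+O(\log n)$ (Corollary~\ref{cor:bits}).
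\item For point clouds, we prove an all-or-nothing transition at accuracy $n^{-3/2+o(1)}$, in every dimension $d\ge2$ and against worst-case errors (Theorem~\ref{thm:clouds}). Here $(\frac32+o(1))\log_2n$ bits are required.
\item We deduce that $n^{3/2+o(1)}$ is the Lipschitz constant that a readout of $\tilde f$ needs in order to resolve individual points (Proposition~\ref{prop:lipschitz}).
\end{itemize}

\section{Related work}

\textbf{Stability of separating invariants.} The features above come from \cite{BHCV}, which builds on an idea of Thi\'ery \cite{thiery} and raises their stability as a direction for future work. Stability of other sorting-based invariants is studied in \cite{balan}. Levin, Ma, D\'iaz and Villar \cite{levin} study the continuity of the model of \cite{BHCV} as $n$ varies. We are concerned with the inverse of the feature map, for which we know of no earlier quantitative result.

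\textbf{Unlabeled distance geometry.} Boutin and Kemper \cite{BK} proved that a generic configuration is determined by the multiset of its distances. Later uniqueness theorems for exact data include \cite{GTT,GGTZ} and, for inner products labeled by norms, \cite{BEM,ES}. Much less is known with noise. Connelly, Gortler and Theran \cite{CGT} handle random points on a line, and incomplete measurements, with exponentially small relative errors. Edidin and Suresh \cite{ES} demonstrate that their algorithm tolerates low noise, and describe the noisy unlabeled problem as largely unresolved. We know of no earlier determination of the critical noise exponent for the complete list of pairwise measurements. Two ideas in our proof come from this literature: testing small subconfigurations by a determinant \cite{BK,GGTZ}, and working inward from the largest measurements \cite{SSL}. Growing a partial correspondence from a seed is familiar from graph matching \cite{YG}.

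\textbf{Lower bounds for networks.} Bounding the power of a ReLU network by its number of oscillations along a line is due to Telgarsky \cite{telgarsky}. We combine this with a collision estimate modeled on the leftover hash lemma \cite{ILL}, in which $f^\star$ is the hash function and the diagonal of $X$ is its key. The resulting bound concerns representation, unlike the bounds on learning invariant networks in \cite{kiani}. It is not a claim of computational hardness; related permutation recovery problems can be solved by lattice reduction when enough digits are available \cite{HSS}.

\section{Readouts on symmetric matrices}\label{sec:matrices}

Write $X=(u,x)$, where $u\in\RR^n$ is the diagonal and $x\in\RR^N$ is indexed by the edges of the complete graph. If $H$ is the $n\times N$ vertex-edge incidence matrix, then $f^\star=u^\top Hx$. In this section $C$ denotes an absolute constant that may change from line to line.

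A \emph{readout with $M$ pieces} is a Borel function $\Phi(f^d,f^o,f^\star)$ with the following property: for each value of $(f^d,f^o)$, the real line splits into at most $M$ intervals on which $\Phi$ is monotone in $f^\star$. The dependence on $f^d$ and $f^o$ is unrestricted. Our test function is the normalized triangle sum
\[
\Delta(X)=\binom n3^{-1/2}\sum_{i<j<k}X_{ij}X_{jk}X_{ik},\qquad \EE\Delta=0,\quad\EE\Delta^2=1.
\]

\begin{prop}\label{prop:pieces}
\textup{(a)} Every $\mfS_n$-invariant Borel function on $\mathcal S(n)$ agrees almost everywhere with a readout with $N!$ pieces.

\textup{(b)} If $M=o(N!)$, every readout with $M$ pieces has $\EE(\Delta-\Phi)^2\ge1-o(1)$.
\end{prop}

\begin{rem}\label{rem:relu}
Along a line, a ReLU network with $\ell$ hidden layers of width $W$ has at most $(W+1)^\ell$ linear pieces, because each unit adds at most one breakpoint to each existing piece. So a network on the $f$'s that explains a fixed fraction of the variance of $\Delta$ has
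\[
\ell\log(W+1)\ge\log N!-O(1)=(1-o(1))\,n^2\log n .
\]
This applies to the model DS-CI of \cite{BHCV} with ReLU activations. There $\ell$ counts only the layers through which $f^\star$ passes, and the two DeepSets may be arbitrary.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
(a) The columns of $H$ are distinct, so the $N!$ polynomials $f^\star(u,\tau x)$, $\tau\in\mfS_N$, are distinct, and almost everywhere they take distinct values. Given an invariant $g$, let $\Phi(f^d,f^o,\cdot)$ be the polynomial of degree less than $N!$ that takes the value $g(f^d,\tau f^o)$ at $f^\star(f^d,\tau f^o)$ for every $\tau$. One of the matrices $(f^d,\tau f^o)$ lies in the orbit of $X$, so $\Phi=g$.

(b) Gaussian hypercontractivity gives $\EE\Delta^4\le C$. Averaging over $\mfS_N$ gives $\EE[\Delta\mid f^o]=\binom n3^{1/2}\binom N3^{-1}e_3(x)$, where $e_3$ is the third elementary symmetric polynomial. Its second moment is $\binom n3/\binom N3=o(1)$. Fix $K$, and let $g$ and $\Phi_K$ be $\Delta$ and $\Phi$ clipped to $[-K,K]$. Then $\Phi_K$ has $M$ pieces and $\|\Delta-g\|_{L^2}\le C/K$. With $\bar g=\EE[g\mid f^o]$,
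\[
\EE(\Delta-\Phi)^2\ge\EE(g-\Phi_K)^2\ge\EE(g-\bar g)^2-2\EE[(g-\bar g)\Phi_K].
\]
The first term on the right is at least $1-C/K-o(1)$. The second is $o(1)$ by the next theorem, and $K$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:hash}
Let $g=g(x)$ be any Borel function of the off-diagonal entries, and let $\Phi$ be a readout with $M$ pieces, both with values in $[-1,1]$. Then
\[
\Big|\EE\big[(g-\EE[g\mid f^o])\,\Phi\big]\Big|\le C\Big(\frac M{N!}+\frac1n\Big)^{1/5}.
\]
\end{theorem}

We need to know how often two arrangements of $x$ give nearly the same value of $f^\star$. Let $\tau\in\mfS_N$ be uniform and independent of $X$, and put $\rho=|H(x-\tau x)|/n$. Given $x$ and $\tau$, the difference $(f^\star(u,x)-f^\star(u,\tau x))/n$ has the law of $\rho Z$, with $Z$ standard normal. Cut the line into bins of length $1/\Theta$, with a uniformly random offset. The two values of $f^\star/n$ then share a bin with conditional probability
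\[
\kappa(\rho)=\EE_Z(1-\Theta\rho|Z|)_+ .
\]
For $\rho>0$ this equals $\int(1-|s|)_+\,y\,p_1(ys)\,ds$, where $y=1/(\Theta\rho)$ and $p_1$ is the density of $Z$. Hence $\kappa\le\min(1,y)$, and $\kappa$ is a $C$-Lipschitz function of $y$.

\begin{lemma}\label{lem:collision}
For $n$ large and $1\le\Theta\le e^{n^3}$, we have $\EE\big[|\kappa(\rho)-\kappa(\sqrt2)|\,1_{\tau\ne1}\big]\le Cn^{-1/2}/\Theta$.
\end{lemma}

\begin{proof}
Write $H(x-\tau x)=Ax$. Since $HH^\top$ has norm $2n-2$, the eigenvalues $\lambda_i$ of $AA^\top$ are at most $\lambda=8n$. Their sum is $\Lambda=4N-2\sum_e|e\cap\tau e|$. Call $\tau$ exceptional if at least $j=12n$ edges $e$ meet their image $\tau e$. This has probability at most
\[
\binom Nj\frac{(2n)^j(N-j)!}{N!}=\frac{(2n)^j}{j!}\le2^{-12n}.
\]
For any $\tau\neq1$, the matrix $A$ is a nonzero integer matrix, so some coordinate of $Ax$ is a centered Gaussian of variance at least one. Thus $\EE_x\kappa(\rho)\le\EE\min(1,n/(\Theta|Z|))\le Cn^4/\Theta$. Also $\kappa(\sqrt2)\le1/\Theta$. So exceptional permutations contribute much less than the stated bound.

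For any other $\tau$ we have $\Lambda=2n^2+O(n)$ and $\operatorname{Var}|Ax|^2\le2\lambda\Lambda$. Hence $\EE_x(\rho^2-2)^2\le C/n$. By concavity of the logarithm,
\[
\EE_x|Ax|^{-2}=\int_0^\infty\prod_i(1+2s\lambda_i)^{-1/2}\,ds\le\int_0^\infty(1+2s\lambda)^{-\Lambda/(2\lambda)}\,ds=\frac1{\Lambda-2\lambda},
\]
so $\EE_x\rho^{-2}\le C$. Since $|\rho^{-1}-2^{-1/2}|\le|\rho^2-2|/\rho$, the Cauchy--Schwarz inequality gives $\EE_x|\rho^{-1}-2^{-1/2}|\le Cn^{-1/2}$. The Lipschitz bound on $\kappa$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
Put $\zeta=\sqrt{M/N!}+n^{-1/2}$. We may assume that $n$ is large and $\zeta\le1$. Take $\Theta=\sqrt{M\cdot N!}$, $T=f^\star/n$ and $g_0=g-\EE[g\mid f^o]$. Note that $\EE T^2\le1$ and $|g_0|\le2$.

Let $\mathcal G$ be generated by $u$, $f^o$ and the offset of the bins. Given $\mathcal G$, the vector $x$ is a uniform arrangement of $f^o$, and $\Phi=\phi(T)$ for a function $\phi$ of total variation at most $4M$. For each bin $b$ put
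\[
\nu_b=\PP(T\in b\mid\mathcal G),\qquad\mu_b=\EE[g_01_{T\in b}\mid\mathcal G].
\]
The vectors $x$ and $\tau x$ are conditionally independent copies, and in particular $\EE[g_0(x)g_0(\tau x)]=0$. Using Lemma~\ref{lem:collision} and $\PP(\tau=1)=1/N!\le\zeta/\Theta$, we get
\[
\EE\sum_b\nu_b^2=\EE\kappa(\rho)\le\frac C\Theta,\qquad
\EE\sum_b\mu_b^2=\EE\big[g_0(x)g_0(\tau x)\big(\kappa(\rho)-\kappa(\sqrt2)\big)\big]\le\frac{C\zeta}\Theta .
\]
Let $o_b$ be the oscillation of $\phi$ on $b$, so that $\sum_bo_b^2\le8M$. Replacing $\phi$ on each bin by one of its values there gives
\[
|\EE[g_0\Phi]|\le\EE\sum_b|\mu_b|+2\,\EE\sum_bo_b\nu_b .
\]
By Cauchy--Schwarz the second term is at most $C\sqrt{M/\Theta}\le C\sqrt\zeta$. For $K\ge1$, at most $4K\Theta$ bins meet $[-K,K]$, and they contribute at most $C\sqrt{K\zeta}$ to the first term. The other bins contribute at most $2\PP(|T|>K)\le2K^{-2}$. Taking $K=\zeta^{-1/5}$ bounds the total by $C\zeta^{2/5}$.
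\end{proof}

The same estimates locate the required accuracy within a factor $n^5$.

\begin{corollary}\label{cor:bits}
\textup{(a)} Let $\epsilon=n^2/N!$. Every Borel function $\Phi$ of $f^d$, $f^o$ and $\lfloor f^\star/\epsilon\rfloor$ has $\EE(\Delta-\Phi)^2\ge1-o(1)$.

\textup{(b)} Let $\epsilon=n^{-3}/N!$. With probability $1-o(1)$, every $X'$ with $\|f(X')-f(X)\|_\infty\le\epsilon$ is entrywise within $\epsilon$ of a matrix in the orbit of $X$.
\end{corollary}

\begin{proof}
(a) Replace $\Phi$ by zero where $|f^\star|>n^{3/2}$. This event has probability at most $1/n$, so the error increases by at most $o(1)$. The new readout has $O(N!/\sqrt n)$ pieces, and Proposition~\ref{prop:pieces} applies.

(b) After relabeling, $X'$ is entrywise within $\epsilon$ of $(u,\tau x)$ for some $\tau$. With probability $1-o(1)$ all entries of $X$ are at most $\log n$ in absolute value. Then $|u^\top H(x-\tau x)|/n\le4n\epsilon\log n\le1/(2\Theta)$, where $\Theta=n\cdot N!$. By Lemma~\ref{lem:collision}, the expected number of $\tau\ne1$ satisfying this inequality is at most $2N!\,\EE[\kappa(\rho)1_{\tau\ne1}]\le C/n$.
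\end{proof}

\section{Readouts on point clouds}\label{sec:clouds}

Neighboring points of a Gaussian cloud are typically about $n^{-1/d}$ apart. To ask whether the features see the individual points, and not merely their distribution, we compare clouds just below that scale:
\[
\dist(V,V')=\min_{U\in\mathrm O(d),\ \pi\in\mfS_n}\ \frac1n\sum_{i=1}^n\min\Big(1,\frac{|v_{\pi(i)}-Uv_i'|}{s_n}\Big),\qquad s_n=\frac{n^{-1/d}}{\log n}.
\]
This is a metric on orbits, with values in $[0,1]$. On feature space we use the sup norm.

\begin{prop}\label{prop:lipschitz}
Fix $d\ge2$ and $\delta>0$. Off an invariant bad set of probability $o(1)$, every function that is $1$-Lipschitz for $\dist$ is uniformly within $o(1)$ of $\Phi\circ\tilde f$ for some $n^{3/2+\delta}$-Lipschitz function $\Phi$. This is false with $n^{3/2-\delta}$ in place of $n^{3/2+\delta}$, for every bad set of probability at most $1/2$.
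\end{prop}

\begin{proof}
We use the theorem below. Given $g$, take $\tilde B$ from part (a) and set
\[
\Phi(y)=\inf_{V'\notin\tilde B}\big(g(V')+n^{3/2+\delta}\|y-\tilde f(V')\|_\infty\big).
\]
For $V,V'\notin\tilde B$, part (a) gives $\dist(V,V')\le o(1)+n^{3/2+\delta}\|\tilde f(V)-\tilde f(V')\|_\infty$. Hence $g(V)-o(1)\le\Phi(\tilde f(V))\le g(V)$. For the converse, take $V,V'$ from part (b), applied with $\delta/2$, and $g=\dist(V,\cdot)$. An $n^{3/2-\delta}$-Lipschitz readout errs by at least $\frac12-o(1)$ at $V$ or at $V'$.
\end{proof}

\begin{theorem}\label{thm:clouds}
Fix $d\ge2$ and $\delta>0$, and let $n$ be large.
\begin{enumerate}
\item[(a)] There is an $\mathrm O(d)\times\mfS_n$-invariant set $\tilde B\subset\RR^{d\times n}$ of Gaussian measure $o(1)$ with the following property. If $V,V'\notin\tilde B$ and
\[
\|\tilde f(V)-\tilde f(V')\|_\infty\le n^{-3/2-\delta},
\]
then for some $U\in\mathrm O(d)$ and $\pi\in\mfS_n$ we have $|v_{\pi(i)}-Uv_i'|\le1/n$ for all but $o(n)$ indices $i$. In particular $\dist(V,V')=o(1)$, uniformly in $V,V'$.
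\item[(b)] For every set $\tilde B$ of Gaussian measure at most $1/2$, there are $V,V'\notin\tilde B$ with
\[
\|\tilde f(V)-\tilde f(V')\|_\infty\le n^{-3/2+\delta}\qquad\text{and}\qquad\dist(V,V')\ge1-1/\log n .
\]
\end{enumerate}
\end{theorem}

\begin{rem}
In the bulk of the list $\tilde f^o$, consecutive entries are about $n^{-2}$ apart. The errors allowed in (a) can therefore move an entry past about $n^{1/2-\delta}$ others. Every plausible bulk value is then close to many entries, so checking whether a candidate inner product appears in the list gives no information. The proof of (a) does not use $\tilde f^\star$, and (b) holds in its presence, so the primitive element has no effect on the exponent.
\end{rem}

We prove the theorem in the Appendix, along the following lines.
\begin{enumerate}
\item The largest inner products come from a few points far from the origin. On those points the accuracy is high enough for a determinant test, and this aligns the outermost $n^\alpha$ points of the two clouds, for a small $\alpha>0$.
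\item We apply a high-pass filter to the upper part of the histogram of inner products, obtaining a function $h$. If $A$ is the set of points already aligned, then $\sum_{y\in A}h(\ip xy)$ tends to be of order $|A|$ when $x$ is a point of the cloud, and much smaller otherwise. The errors can defeat this test for a given $x$, but not for many $x$ at once. So the alignment spreads from the outermost $n^a$ points to the outermost $n^{a+\delta/2}$, and reaches the bulk in a bounded number of steps.
\item For (b), we show that once the norms are given, $n^{1-c}$ bits describe the remaining features to accuracy $n^{-3/2+\delta}$, for some $c>0$. That is too few to specify the directions of the points.
\end{enumerate}

\section{Discussion}

The same features need about $n^2\log_2n$ bits of accuracy on symmetric matrices and about $\frac32\log_2n$ bits on point clouds. In the first case all information about the arrangement of the entries passes through the primitive element, and the readout pays the full degree of the field extension. In the second case that information is already spread through the sorted list.

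Our lower bounds concern these particular features. They do not apply to the $O(n)$ features built from equivariant identifiers in \cite{BHCV}. Nor do they conflict with good performance on structured data, or on targets that the sorted lists already predict well.

Theorem~\ref{thm:clouds}(a) is a separation statement. As in the definition of generic separation in \cite{BHCV}, both clouds are assumed to avoid the bad set, and we do not give an efficient reconstruction algorithm. The proof also relies on the Gaussian tail, which supplies a sparse outer layer to start from. This leaves the following question.

\begin{RQ}
Can a Gaussian cloud be reconstructed in polynomial time at accuracy $n^{-3/2-\delta}$? Is the critical exponent still $3/2$ for points drawn uniformly from a sphere?
\end{RQ}

\appendix
\section{Appendix}

We prove Theorem~\ref{thm:clouds}. Constants may now depend on $d$ and $\delta$.

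\subsection{Conventions and standard tools}

Put $R=\log n$. We write $a\lessapprox b$ for $a\le n^{o(1)}b$. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$, and an event is \emph{overwhelming} if its complement has negligible probability. The variables whose means we estimate are bounded by powers of $n$, so we may assume overwhelming events when estimating them. Suprema over boundedly many real parameters are reduced to $n^{O(1)}$ values by passing to a grid of mesh $n^{-20}$. This is harmless because the smooth functions involved are $n^{10}$-Lipschitz, and the intervals and slabs involved can be slightly enlarged or shrunk. We identify a cloud with its set of columns.

Let $\varphi$ be the standard Gaussian density on $\RR^d$, and let $p_r$ be the density of $N(0,r^2)$. The density of $\ip{v_1}{v_2}$ is
\[
q(t)=\EE\,p_{|v_1|}(t)=c_d\,e^{-|t|}\int_0^\infty r^{d-2}e^{-(r-|t|/r)^2/2}\,dr .
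\]
Restricting to $r-\sqrt{|t|}\in[1,2]$ for the lower bound, and splitting at $r=2\sqrt{|t|}$ for the upper bound, gives
\begin{equation}\label{eq:q}
c\,e^{-|t|}\le q(t)\le C(1+|t|)^de^{-|t|}.
\end{equation}

Call a finite set \emph{thin} if it lies in the ball of radius $R$ and each slab of width $2/n$ contains at most $R^2$ of its points. A slab of width $s$ then contains at most $(1+ns)R^2$ points. By the Chernoff bound, $V$ is thin with overwhelming probability.

Let $r_a=\sqrt{2(1-a)\log n}$ for $0<a<1$, let $r_1=R^{-1/4}$, and put $V_a=\{v\in V:|v|\ge r_a\}$. For fixed $a$ we have $\varphi(v)\lessapprox n^{a-1}$ when $|v|\ge r_a-1$, and $\EE|V_a|=n^{a+o(1)}$. For fixed $a$ and $\vartheta>0$, the Chernoff bound shows that the following is overwhelming:
\begin{equation}\label{eq:cones}
\tfrac12\le|V_a|/\EE|V_a|\le2,\ \text{ and each cone of half-angle $\vartheta$ contains at least $c(\vartheta)|V_a|$ points of $V_a$.}
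\end{equation}
We use this for finitely many pairs $(a,\vartheta)$.

Besides Bernstein's inequality, we use three standard facts.

\emph{Decoupling} \cite[Theorem~3.1.1]{dlPG}. Let $F_{i_1\dots i_r}$ be bounded measurable functions with values in a separable Banach space, and let $V^{(1)},\dots,V^{(r)}$ be independent copies of $V$. For every continuous seminorm, with sums over distinct indices,
\begin{equation}\label{eq:decouple}
\EE\Big\|\sum F_{i_1\dots i_r}(v_{i_1},\dots,v_{i_r})\Big\|\le C_r\,\EE\Big\|\sum F_{i_1\dots i_r}(v^{(1)}_{i_1},\dots,v^{(r)}_{i_r})\Big\| .
\end{equation}

\emph{Symmetrization and contraction} \cite[Lemma~6.3 and Theorem~4.12]{LT}. For independent bounded real processes $\xi_l(\theta)$ and independent random signs $\varepsilon_l$,
\begin{equation}\label{eq:contract}
\EE\sup_\theta\sum_l|\xi_l(\theta)|\le\sup_\theta\sum_l\EE|\xi_l(\theta)|+4\,\EE\sup_\theta\Big|\sum_l\varepsilon_l\xi_l(\theta)\Big| .
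\end{equation}

\emph{A maximal inequality.} If moreover $\theta$ takes $n^{O(1)}$ values, then symmetrization and Hoeffding's inequality give
\begin{equation}\label{eq:max}
\EE\max_\theta\Big|\sum_l\big(\xi_l(\theta)-\EE\xi_l(\theta)\big)\Big|\lessapprox\Big(\sum_l\EE\max_\theta\xi_l(\theta)^2\Big)^{1/2}.
\end{equation}

\subsection{Aligning the outermost points}

Let $\alpha=1/(20(d+1)^3)$.

\begin{lemma}\label{lem:seed}
There is an invariant set of probability $o(1)$ such that the following holds for $V,V'$ outside it. If $\|\tilde f(V)-\tilde f(V')\|_\infty\le\epsilon\le n^{-3/2}$, then for some $U\in\mathrm O(d)$, every point of $UV'_\alpha$ is within $O(R^2\epsilon)$ of a point of $V$.
\end{lemma}

\begin{proof}
Write $X_{\{i,j\}}=\ip{v_i}{v_j}$. A \emph{pattern} consists of a set $I$ of $d+1$ indices and an injection $\tau$ from the pairs in $I$ to the pairs in $\{1,\dots,n\}$. It defines the polynomial $P=\det Y$, where $Y_{ii}=|v_i|^2$ and $Y_{ij}=X_{\tau\{i,j\}}$ for $i\ne j$ in $I$. This polynomial has degree at most $2d+2$ and involves at most $(d+1)^2$ points. Up to renaming the points, there are boundedly many patterns.

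We claim that $P\equiv0$ only if $\tau$ is the identity. Fix $i\ne j$ in $I$, and set $v_l=0$ for $l\notin I$. Give the vectors indexed by $I$ positive lengths with distinct pairwise products. Make $v_i$ and $v_j$ point in the same direction, and make all other pairs orthogonal. The only nonzero off-diagonal inner product is now $|v_i||v_j|$. If $P=0$, it must occur in $Y$, at a unique pair $\{i',j'\}$, and $|v_{i'}||v_{j'}|=|v_i||v_j|$. Hence $\{i',j'\}=\{i,j\}$, which proves the claim.

For a fixed nonzero polynomial of degree at most $D$, the part of a ball of radius $O(R)$ about the origin on which $|P|\le s$ has volume at most $R^{O(1)}s^{1/D}$ \cite{CW}. So the expected number of non-identity patterns with $|P|\le1/n$, all of whose points have norm in $[r_{5\alpha},R]$, is
\[
\lessapprox n^{5\alpha(d+1)^2-1/(2d+2)}=n^{-1/(4d+4)} .
\]
We discard the clouds that have such a pattern, those with some $|v_i|^2>2(1+\alpha)\log n$, and those that fail \eqref{eq:cones}.

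Label $V'$ so that $|v_i|^2$ and $|v_i'|^2$ differ by at most $\epsilon$. Choose a bijection $\tau$ of the pairs with $|\ip{v_i'}{v_j'}-X_{\tau\{i,j\}}|\le\epsilon$. Let $\cos\vartheta=1-\alpha$, and let $I$ index $d+1$ points of $V'_\alpha$ with pairwise angles at most $\vartheta$. Their inner products are at least $2(1-\alpha)^2\log n$. Since $(1-\alpha)^4/(1+\alpha)>1-5\alpha$, all points of the pattern $(I,\tau)$ lie in $V_{5\alpha}$. Its matrix $Y$ is entrywise within $\epsilon$ of the Gram matrix of $d+1$ vectors in $\RR^d$, which is singular. So $|P|\le R^{O(1)}\epsilon\le1/n$, and $\tau$ fixes the pairs in $I$.

For a unit vector $z$, let $I_z$ index the points of $V'_\alpha$ within angle $\vartheta/2$ of $z$. We have shown that the Gram matrices of $V$ and $V'$ agree on $I_z$ up to $\epsilon$. By \eqref{eq:cones}, applied to $d$ narrow subcones, every cone of half-angle $\vartheta/4$ contains $d$ points of $V'_\alpha$ forming a matrix $Q'$ with $\|Q'^{-1}\|=O(1)$. Choose such points in $I_z$, let $Q$ be the corresponding matrix for $V$, and put $L=QQ'^{-1}$. Then $L^\top L$ is within $O(\epsilon)$ of the identity, and $L^\top v_i=v_i'+O(\epsilon)$ for $i\in I_z$. The orthogonal polar factor $U_z$ of $L$ therefore satisfies $|v_i-U_zv_i'|=O(R\epsilon)$ on $I_z$.

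If $z$ and $z'$ are within angle $\vartheta/4$, then $I_z\cap I_{z'}$ contains such a basis, so $\|U_z-U_{z'}\|=O(R\epsilon)$. As $d\ge2$, any two unit vectors are joined by a bounded number of these steps. Any $U_z$ can thus serve as $U$.
\end{proof}

\subsection{Spreading the alignment inward}

In proving part (a) we may assume $\delta\le\alpha$. Fix levels $\alpha=a_0<a_1<\dots<a_S=1$ with gaps at most $\delta/2$, and put
\[
\epsilon=n^{-3/2-\delta},\qquad w=n^{-1-\delta},\qquad\gamma=\frac\delta{8d(S+1)},\qquad\eta_s=w\,n^{(s+1)\gamma}.
\]
Consider one step, from $a=a_s$ to $b=a_{s+1}$. Write
\[
m=n^a,\qquad k=n^b,\qquad\eta=\eta_s,\qquad\eta'=\eta_{s+1},\qquad\sigma^2=1+k^2w .
\]
These choices give
\begin{equation}\label{eq:numerics}
\frac{\sigma^2}m\le2n^{-\delta/2},\qquad\frac{\sigma^2}{\sqrt{km}}\le2n^{-3\delta/4},\qquad(\eta/w)^d\le n^{\delta/8},\qquad3\eta'\le n^{-1-\delta/2}.
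\end{equation}

Fix a real Schwartz function $\psi$ with $\psi(0)=1$ whose Fourier transform is supported in $1\le|\xi|\le2$. Let $t_0=r_b^2+2$. Let $\omega:\RR\to[0,1]$ be a translate of a fixed smooth step function, equal to $0$ below $t_0$ and to $1$ above $t_0+1$. The filtered histogram is
\[
h_V(t)=\sum_{i<j}\Psi(t,\ip{v_i}{v_j}),\qquad\Psi(t,t')=\omega(t')\,\psi\Big(\frac{t-t'}w\Big).
\]
Let $h_V^{(l)}$ be the same sum without the pairs containing $l$. These functions belong to the Hilbert space $\mathcal H$ of real $L^2$ functions with spectrum in $1/w\le|\xi|\le2/w$. For $F\in\mathcal H$,
\begin{equation}\label{eq:eval}
\|F\|_\infty\le C\|\hat F\|_1\le Cw^{-1/2}\|F\|_2 .
\end{equation}

Let $\chi_a:\RR^d\to[0,1]$ be smooth and radial, equal to $1$ for $r_a-1/R\le|v|\le R$, supported in $r_a-2/R\le|v|\le R+1$, and with derivatives of order $j$ of size $O(R^j)$. Define $\chi_b$ likewise. We have $\chi_a\varphi\lessapprox n^{a-1}$ and $\EE\chi_a(v_1)\lessapprox n^{a-1}$.

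\begin{lemma}\label{lem:ridge}
Let $\mathcal X$ be a thin set of at most $n$ points, each of norm at least $1/R$. Uniformly in $\mathcal X$, in coefficients $|c_x|\le1$, in $F\in\mathcal H$ and in $z\in\RR^d$, a standard Gaussian vector $v$ satisfies
\[
\EE\,\chi_a(v)\Big|\sum_{x\in\mathcal X}c_xF(\ip x{v+z})\Big|\lessapprox n^{a-1}|\mathcal X|^{1/2}\|F\|_2 .
\]
The same holds with $b$ in place of $a$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz it suffices to show that $\EE\chi_a(v)|\sum_x\cdots|^2\lessapprox n^{a-1}|\mathcal X|\|F\|_2^2$. Expand the square into terms indexed by pairs $(x,x')$. Integrating first in the direction of $x$ gives $\EE\chi_a(v)F(\ip x{v+z})^2\lessapprox n^{a-1}\|F\|_2^2$, so every term obeys this bound.

By thinness, and since $d\geq2$, at most $R^2|\mathcal X|$ pairs have $x'$ within $1/n$ of the line $\RR x$. For any other pair, and any $\xi,\xi'$ in the spectrum of $F$, we have $|\xi x+\xi'x'|\ge|\xi'|/n\ge n^\delta$. The Fourier transform of $\chi_a\varphi$ is negligible at such frequencies. By Fourier inversion and \eqref{eq:eval}, the term is a negligible multiple of $\|F\|_2^2$.
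\end{proof}

The second cloud can depend on the first in any way, so we need estimates that are uniform over the points being tested. We use four invariant functions of a single cloud. Let $Z_0$ be the largest number of pairs $i<j$ whose inner products lie in one interval of length $w$ contained in $[t_0-1,\infty)$. Let
\begin{align*}
Z_1&=\sup_{\mathcal X}\ \sum_l\chi_a(v_l)\sup_{|z|\le\eta}\Big|\sum_{x\in\mathcal X}h_V^{(l)}(\ip x{v_l+z})\Big|,\\
Z_2&=\sup_{|x|\le R}\ \sum_{i\ne l}\chi_a(v_l)\,1\big\{|x-v_i|\ge\eta',\ |\ip{x-v_i}{v_l}|\le2R\eta\big\},\\
Z_3&=\sup_{F,\,c}\ \sum_l\chi_a(v_l)\Big|\sum_{i\ne l}c_i\,\chi_b(v_i)F(\ip{v_i}{v_l})\Big| .
\end{align*}
In $Z_1$, the set $\mathcal X$ is as in Lemma~\ref{lem:ridge} and has at most $2\EE|V_b|$ points. In $Z_2$ the sum is over both indices. In $Z_3$, the function $F$ ranges over the unit ball of $\mathcal H$, and $c$ over $[-1,1]^n$.

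\begin{lemma}\label{lem:Z}
We have
\[
\EE Z_0\lessapprox\sigma^2,\qquad\EE Z_1\lessapprox km\,n^{-\delta/8},\qquad\EE Z_2\lessapprox m\,n^{-\gamma},\qquad\EE Z_3\lessapprox\sqrt{km/w}.
\]
\end{lemma}

\begin{proof}
\emph{The bound on $Z_0$.} Pass to a grid of intervals, decouple by \eqref{eq:decouple}, and condition on $V^{(2)}$. We may assume that $V^{(2)}$ is thin. The variables $p_{|v_j^{(2)}|}(t_0-1)$ are independent and at most $1$, so by Bernstein's inequality and \eqref{eq:q} we may also assume that
\begin{equation}\label{eq:mass}
nw\sum_jp_{|v_j^{(2)}|}(t_0-1)\lessapprox nw+n^2w\,e^{-r_b^2}\lessapprox\sigma^2 .
\end{equation}
For a given interval, let $\xi_i$ count the $j\ne i$ with $\ip{v_i^{(1)}}{v_j^{(2)}}$ in it. The $\xi_i$ are independent, and the sum of their means is $\lessapprox\sigma^2$ by \eqref{eq:mass}. If $\xi_i\ne0$ then $|v_i^{(1)}|\ge1/R$, so the points counted lie in a slab of width $O(Rw)$. Thus $\xi_i\le R^2$. Bernstein's inequality and a union bound give the claim.

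\emph{The decoupled histogram.} Apply the same argument to
\[
\tilde h^{(l)}(t)=\sum_{i\ne l}\xi_i,\qquad\xi_i=\sum_{j\ne i,l}\Psi\big(t,\ip{v_i^{(1)}}{v_j^{(2)}}\big).
\]
By the decay of $\psi$, we again have $|\xi_i|\le CR^2$ and $\sum_i\EE|\xi_i|\lessapprox\sigma^2$, so the variance of the sum is $\lessapprox\sigma^2$. This time $\EE\xi_i$ is negligible. Indeed, $\omega$ vanishes below $1$, so each derivative of $\omega p_r$ is bounded in $L^1$ uniformly in $r>0$, while $\psi(\cdot/w)$ has no frequencies below $1/w$. Bernstein's inequality now shows that, with overwhelming probability,
\begin{equation}\label{eq:hsmall}
\|\tilde h^{(l)}\|_\infty\lessapprox\sigma\quad\text{and}\quad\|\tilde h^{(l)}\|_2\lessapprox\sigma\qquad\text{for all }l.
\end{equation}
Here we used that for thin $V^{(1)},V^{(2)}$ the range $|t|>2R^2$ contributes negligibly to both norms.

\emph{The bound on $Z_1$.} First fix $|z|\le1$, and let $Z_1(z)$ be defined like $Z_1$ but with this one shift in place of the inner supremum. It is a seminorm of a sum over distinct triples $(i,j,l)$. The values are $n$-tuples $(G_l)$ of continuous functions on the ball of radius $R$, and the seminorm is $\sup_{\mathcal X}\sum_l|\sum_{x\in\mathcal X}G_l(x)|$. So by \eqref{eq:decouple} we may replace $h_V^{(l)}$ by $\tilde h^{(l)}$, built from copies independent of $V$. Condition on those copies and assume \eqref{eq:hsmall}. Now apply \eqref{eq:contract}. Its first term is $\lessapprox m\sqrt k\,\sigma$ by Lemma~\ref{lem:ridge}. Its second term is
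\[
\lessapprox k\,\EE\sup_{|x|\le R}\Big|\sum_l\varepsilon_l\,\chi_a(v_l)\,\tilde h^{(l)}(\ip x{v_l+z})\Big|\lessapprox k\sqrt m\,\sigma
\]
by \eqref{eq:max}. As $m\le k$, we obtain $\EE Z_1(z)\lessapprox k\sqrt m\,\sigma$, uniformly in $z$.

The function $G(y)=\sum_{x\in\mathcal X}h_V^{(l)}(\ip xy)$ is a superposition of plane waves of frequency at most $\Omega=2R/w$. Take a Schwartz function $K$ on $\RR^d$ with $\hat K=1$ on the unit ball, and put $K_\Omega=\Omega^dK(\Omega\,\cdot)$. Then $G=G*K_\Omega$, and therefore
\[
Z_1\le\int Z_1(z)K^*(z)\,dz,\qquad K^*(z)=\sup_{|z_0|\le\eta}|K_\Omega(z_0-z)| .
\]
We have $\int K^*\le C(1+\eta\Omega)^d\lessapprox(\eta/w)^d$, and the region $|z|>1$ contributes negligibly. Thus $\EE Z_1\lessapprox(\eta/w)^dk\sqrt m\,\sigma$, which gives the claim by \eqref{eq:numerics}.

\emph{The bound on $Z_2$.} Pass to a grid of points $x$, and decouple. Condition on the copy containing the $v_i$, which we may assume is thin. For fixed $x$, the summands $\xi_l$ indexed by $l$ are independent. Each counts points in a slab of width $O(R\eta)$, so $\xi_l\le R^2$. For each $i$, the vector $v_l$ is confined to a slab of width $O(R\eta/|x-v_i|)$, so
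\[
\sum_l\EE\xi_l\lessapprox m\eta\sum_{i:\,|x-v_i|\ge\eta'/2}\frac1{|x-v_i|}\lessapprox m\eta\Big(\frac1{\eta'}+n\Big)\lessapprox m\,n^{-\gamma}.
\]
The middle step sums over dyadic distances, using that a ball of radius $r$ contains at most $(1+2nr)R^2$ points. Since $mn^{-\gamma}\ge1$, Bernstein's inequality and a union bound give the claim.

\emph{The bound on $Z_3$.} This is a seminorm of a sum over pairs $i\neq l$, with values in $n\times n$ arrays of functionals on $\mathcal H$. After decoupling, the points indexed by $l$ and by $i$ come from independent copies. We may assume that both are thin, with $\lessapprox m$ and $\lessapprox k$ points in the supports of $\chi_a$ and $\chi_b$ respectively. Apply \eqref{eq:contract} in $l$, use Lemma~\ref{lem:ridge} for the first term, and optimize over $c$ in the second. This gives
\[
\EE Z_3\lessapprox m\sqrt k+\EE\sup_F\sum_i\chi_b(v_i^{(2)})\Big|\sum_{l\ne i}\varepsilon_l\,\chi_a(v_l^{(1)})F\big(\ip{v_i^{(2)}}{v_l^{(1)}}\big)\Big| .
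\]
Applying \eqref{eq:contract} and Lemma~\ref{lem:ridge} again, now in $i$, shows that the last term is
\[
\lessapprox k\sqrt m+\EE\sup_F\Big|\sum_{i\ne l}\varepsilon_i'\varepsilon_l\,\chi_b(v_i^{(2)})\chi_a(v_l^{(1)})F\big(\ip{v_i^{(2)}}{v_l^{(1)}}\big)\Big| .
\]
This supremum is the Hilbert space norm of a sum of evaluation functionals with orthogonal random signs. By \eqref{eq:eval}, its second moment is $\lessapprox km/w$. Since $m\le k\le1/w$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clouds}\textup{(a)}]
Let $\tilde B$ consist of the exceptional set of Lemma~\ref{lem:seed}, together with the clouds that fail one of these conditions:
\begin{itemize}
\item $V$ is thin, it satisfies the instances of \eqref{eq:cones} that we use, and $|V\setminus V_1|\le nR^{-1/4}$;
\item distinct points of $V$ are at least $n^{-1-\delta/2}$ apart;
\item in each of the $S$ steps, $Z_j\le R\,\EE Z_j$ for $j=0,1,2,3$.
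\end{itemize}
We have $\EE|V\setminus V_1|=O(nR^{-1/2})$, and the second condition fails with probability $O(n^{2-d(1+\delta/2)})$. With Markov's inequality, this shows that $\tilde B$ has probability $o(1)$. It is invariant.

Let $V,V'\notin\tilde B$ have features within $\epsilon$, and replace $V'$ by $UV'$, with $U$ from Lemma~\ref{lem:seed}. We prove by induction on $s$ that
\begin{quote}
all but a fraction $n^{-\gamma/2}$ of the points of $V'_{a_s}$ lie within $\eta_s$ of a point of $V$.
\end{quote}
The lemma gives the case $s=0$. For the inductive step, use the notation above. Let $A\subset V'_a$ consist of the points within $\eta$ of $V$, and let $J\subset V_b'$ consist of the points farther than $\eta'$ from $V$. These sets are disjoint, and $J$ is an admissible $\mathcal X$ in $Z_1$. For $F\in\mathcal H$ put
\[
\Sigma(F)=\sum_{x\in J}\sum_{y\in A}F(\ip xy).
\]
We estimate $\Sigma$ at $h_V$, at $h_{V'}$, and at their difference.

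Each $y\in A$ is within $\eta$ of some $v_l$, and $\chi_a(v_l)=1$. Different $y$ give different $l$, by the separation of $V'$. Write $h_V=h_V^{(l)}+\sum_{i\ne l}\Psi(\cdot,\ip{v_i}{v_l})$. The terms $h_V^{(l)}$ contribute at most $Z_1(V)$ in total. If $|\ip{x-v_i}{v_l}|>2R\eta$, then $|\ip xy-\ip{v_i}{v_l}|\ge R\eta\ge n^\gamma w$, so $\Psi(\ip xy,\ip{v_i}{v_l})$ is negligible. For each $x\in J$ there are at most $Z_2(V)$ remaining pairs $(i,l)$, since $x$ is farther than $\eta'$ from every $v_i$. Hence
\begin{equation}\label{eq:one}
|\Sigma(h_V)|\le Z_1(V)+C|J|Z_2(V)+1\lessapprox km\,n^{-\gamma}.
\end{equation}

The same argument applies to $V'$, with $y=v_l'$, except for the one index $i$ with $v_i'=x$. All other points of $V'$ are farther than $\eta'$ from $x$. The exceptional index contributes $\omega(\ip xy)\psi(0)\geq0$. For a small fixed $\vartheta$ we have $r_ar_b\cos\vartheta\ge t_0+1$. When $b<1$ this holds because $r_a/r_b$ is a constant greater than one, and when $b=1$ because $r_ar_1\to\infty$. So the contribution is $1$ whenever $y$ is within angle $\vartheta$ of $x$. By \eqref{eq:cones} and the inductive hypothesis, each $x$ has at least $c|V'_a|$ such $y\in A$. Thus
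\begin{equation}\label{eq:two}
c\,|J|\,|V_a'|\le\Sigma(h_{V'})+km\,n^{-\gamma+o(1)}.
\end{equation}

Finally, the inner products of $V$ and $V'$ can be paired off with differences at most $\epsilon\le w$. For $|t'-t''|\le\epsilon$,
\[
|\Psi(t,t')-\Psi(t,t'')|\le C\,\frac\epsilon w\,1\{t'\ge t_0-1\}\Big(1+\frac{|t-t'|}w\Big)^{-2}.
\]
All inner products are at most $R^2$. So $h_V-h_{V'}$ has sup norm at most $C\epsilon Z_0(V)/w$ and $L^1$ norm at most $CR^2\epsilon Z_0(V)/w$. Its $L^2$ norm is therefore $\lessapprox\epsilon\sigma^2/w$. By the definition of $Z_3(V')$ and \eqref{eq:numerics},
\begin{equation}\label{eq:three}
|\Sigma(h_V-h_{V'})|\lessapprox\frac{\epsilon\,\sigma^2}w\sqrt{\frac{km}w}=n^{\delta/2}\sigma^2\sqrt{km}\le2km\,n^{-\delta/4}.
\end{equation}

Together, \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} give $|J|\lessapprox kn^{-\gamma}$, which completes the induction. At $s=S$, all but $o(n)$ points of $V'$ lie within $\eta_S\le1/n$ of points of $V$. By separation these points of $V$ are distinct, so the correspondence extends to a permutation.
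\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:clouds}\textup{(b)}]
We may assume $\delta<1/2$. Now let $\epsilon=n^{-3/2+\delta}$. Choose $\beta>0$ with $2\beta+3\sqrt\beta<\delta$, and put $w=n^{-1+\beta}$ and $T=3\sqrt\beta\log n$.

\emph{Counts in short intervals.} We claim that with probability $1-o(1)$, every interval $I\subset[-T-2,T+2]$ of length at most $w$ satisfies
\begin{equation}\label{eq:disc}
\Big|\#\{i<j:\ip{v_i}{v_j}\in I\}-N\int_Iq\Big|\le n^{1/2+2\beta}.
\end{equation}
Pass to a grid of intervals and decouple the centered sum. Given a thin $V^{(2)}$, the count is a sum of independent terms indexed by $i$, bounded by $\min(n,(1+n^\beta/|v_i^{(1)}|)R^2)$. Its conditional mean is in turn a sum of independent terms $(n-1)\int_Ip_{|v_j^{(2)}|}\le\min(n,n^\beta/|v_j^{(2)}|)$. Since $d\ge2$, both bounds have second moment $\lessapprox n^{2\beta}$. Two applications of \eqref{eq:max} show that the largest deviation has mean $\lessapprox n^{1/2+\beta}$. The claim follows from Markov's inequality.

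\emph{Typical clouds.} Obtain $V'$ from $V$ by keeping the norms and drawing new independent uniform directions. Given the norms, $V$ and $V'$ are independent and identically distributed. Let $\mu(V)$ be the conditional expectation, given $V$, of the number of points of $V'$ within $2s_n$ of $V$. For $i\ne j$ the vectors $v_i'$ and $v_j$ are independent Gaussians. Also $\PP(|v_i'-v_i|\le2s_n)\le C\sqrt{s_n}$, as one sees by splitting at $|v_i|=\sqrt{s_n}$. Hence
\[
\EE\mu(V)\le Cn^2s_n^d+Cn\sqrt{s_n}=O(n/\log^2n).
\]
Let $\mathcal T$ be the set of clouds outside $\tilde B$ that satisfy \eqref{eq:disc} and
\[
\max_i|v_i|\le2\sqrt{\log n},\qquad|V_{1-\beta}|\le n^{1-\beta/2},\qquad\mu(V)\le\frac n{6\log n}.
\]
Then $\PP(\mathcal T)\ge1/3$ for large $n$.

\emph{A short code.} The code of $V\in\mathcal T$ consists of three items:
\begin{itemize}
\item the multiset of points of $V_{1-\beta}$, rounded to a grid of mesh $n^{-2}$;
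\item the counts $\mathcal N_V(t)=\#\{i<j:\ip{v_i}{v_j}\le t\}$ at the multiples $t$ of $w$ in $[-T-2,T+2]$;
\item the integer $\lfloor\tilde f^\star(V)/\epsilon\rfloor$.
\end{itemize}
There are at most $\exp(n^{1-\beta/3})$ codes.

Suppose $V,V'\in\mathcal T$ have the same norms and the same code. We show that $\mathcal N_V(t)\le\mathcal N_{V'}(t+\epsilon)$ for all $t$. If $|t|\le T+1$, then \eqref{eq:disc} gives $|\mathcal N_V(t)-\mathcal N_{V'}(t)|\le2n^{1/2+2\beta}$, while \eqref{eq:disc} and \eqref{eq:q} give
\[
\mathcal N_{V'}(t+\epsilon)-\mathcal N_{V'}(t)\ge c\,n^{1/2+\delta-3\sqrt\beta}-n^{1/2+2\beta}\ge2n^{1/2+2\beta}.
\]
An inner product of absolute value greater than $T$ comes from two points of norm at least $r_{1-\beta}$. The first item of the code matches the inner products of such points in the two clouds to within $\epsilon$. This gives the inequality for $|t|>T+1$, by counting products at most $t$ when $t$ is negative, and products above $t+\epsilon$ when $t$ is positive. By symmetry in $V$ and $V'$, the sorted lists differ entrywise by at most $\epsilon$. Hence $\|\tilde f(V)-\tilde f(V')\|_\infty\le\epsilon$.

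\emph{Equal codes are more likely than nearby clouds.} Apply Cauchy--Schwarz conditionally on the norms, and then Jensen's inequality. This gives
\begin{equation}\label{eq:samecode}
\PP(V,V'\in\mathcal T\text{ have the same code})\ge\tfrac19\exp(-n^{1-\beta/3}).
\end{equation}
On the other hand, fix $V\in\mathcal T$ and $U\in\mathrm O(d)$. The number of points of $UV'$ within $2s_n$ of $V$ is a sum of independent indicators with mean $\mu(V)$. By the Chernoff bound, it reaches $n/\log n$ with probability at most $2^{-n/\log n}$. Take a union bound over a $(1/n)$-net of $\mathrm O(d)$. Except with probability $n^{O(1)}2^{-n/\log n}$, no $U$ brings $n/\log n$ points of $V'$ within $s_n$ of $V$, and then $\dist(V,V')\ge1-1/\log n$. This exceptional probability is smaller than the right side of \eqref{eq:samecode}, so some pair has both required properties.
\end{proof}

\end{document}
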